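# Additive Critics Suffice for Global Convergence of Networked Multi-Agent Reinforcement Learning with Monotone Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed actor-critic methods for networked multi-agent reinforcement learning (NMARL) scale well when the critic is a sum of one term per agent. Their global guarantees have required the team's $Q$-function to be close to such a sum. This paper removes that requirement for the class underlying QMIX, in which local utilities pass through an arbitrary state-dependent network with nonnegative weights. For convex activations, including ReLU and ELU, we prove that *learnability implies gradient domination*. If some centralized learner can perform a policy improvement step with $T$ samples, even one that sees the global state and knows the network, then gradient domination holds with constant $2T$ on the policies that favor better actions. A distributed algorithm with additive critics, local observations and private rewards stays close to these policies. It therefore matches the centralized learner with $T^2$ samples, up to factors polynomial in the number of agents, the local problem sizes and the inverse accuracy. Under a coverage condition it converges to the centralized optimum, and it is sample-efficient on every family of such networks on which any algorithm is. The square cannot be improved. Moreover, a polynomial comparison of this kind is possible exactly when the activation is convex or concave.

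## I. Introduction

In cooperative multi-agent reinforcement learning (MARL), the number of joint actions is exponential in the number of agents. Scalable methods therefore give each agent its own policy. Gradient methods then generally reach only stationary points or Nash equilibria [2], [3], which can be suboptimal even under full observation [4].

Value decomposition addresses this difficulty through structure. VDN [5] writes the $Q$-function as a sum of local utilities. QMIX [6] combines the utilities by a centrally trained monotone network. Convergence theory is available for sums [7]–[9]. For richer factorizations, suboptimal stable points have been studied [10], but we know of no characterization of the monotone problems that can be learned efficiently. There is also evidence that the mixing network may be dispensable: an additive critic improves the policy despite its bias [11], and independent learners often compete with QMIX in experiments [12].

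In NMARL, rewards are private and training must run over a communication network [2]. Dai, Mo, Yu and Ren [1] paired a product softmax actor with a critic that sums one two-layer network per agent. Their global convergence theorem assumes that, at every iterate, both the $Q$-function and a function built from density ratios to the optimal policy lie in the infinite-width class. The deep actor-critic analysis of [13] assumes that the advantage is close to the span of the score function, which for a product policy is again a sum over agents.

These works leave open what an additive critic can achieve when the $Q$-function is far from additive. Under monotone mixing, the answer cannot be a uniform polynomial bound, because a single ReLU unit can hide the optimum among exponentially many equal values. Nor can it follow from convergence to equilibrium, because the worst policy of an easy problem can be a Nash equilibrium. We therefore compare the distributed algorithm with the best centralized learner *for the same function*.

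**Table I. Overview of convergence guarantees**

| References | Distributed | Dependence of $Q$ on the joint action | Guarantee |
|---|---|---|---|
| [2], [3] | ✓ | General | Stationary point or Nash equilibrium |
| [8], [9] | × | Additive | Global |
| [1], [13] | ✓ | Additive up to an error term | Global, under further conditions |
| This work | ✓ | Monotone | Global, with a lower bound for each convex mixing network |

The contributions are as follows.

(1) For mixing networks with convex activations, we bound a gradient domination constant by twice the optimal centralized sample complexity (Theorem 3). Depth, width, weights and state dependence are unrestricted.

(2) We give a distributed algorithm that converges globally whenever the $Q$-functions are monotone and the optimal policy is covered (Theorem 4). It never estimates the mixing network, and its bounds do not involve the number of global states. With tabular local critics, its cost per improvement step is at most the square of the centralized cost, up to polynomial factors (Corollary 1).

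(3) We show that the square is necessary (Theorem 5), and determine exactly which activations allow a polynomial comparison (Theorem 6).

Several ingredients come from earlier work. The outer loop is policy search by dynamic programming [14], and the actor uses exponential weights [15]. That a fluctuating monotone function must correlate with some coordinate is classical in learning theory [16]. Our ranked policies resemble rank-dependent choice in games [17]. Small steps are used in a similar way to control genetic drift [18], and one of our examples is modeled on staircase functions [19].

Section II fixes notation, and Section III describes the problem. Section IV presents the algorithm. Sections V and VI analyze the critic and prove global convergence. Section VII gives examples and sharpness results, and Section VIII concludes.

## II. Preliminaries

### A. Notations

For a function $h$ of an action, $\operatorname{osc}h=\max h-\min h$. A distribution written in place of an action denotes an expectation, so $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. The index $-i$ refers to all agents except $i$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

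### B. Network

The $N$ agents communicate over time-varying directed graphs.

**Assumption 1.** The weight matrices are doubly stochastic. Their diagonal entries and edge weights are at least $\alpha>0$. The union of the graphs over any $D$ consecutive rounds is strongly connected.

Under this assumption, $\mathcal O(DN^2\alpha^{-1}\log(N/\varrho))$ rounds of weighted averaging bring any $N$ numbers in $[0,1]$ within $\varrho$ of their mean [20].

## III. NMARL Problem

### A. Description of the NMARL problem

**State, observation and action.** The state space $\mathcal S$ is finite, of arbitrary size. Agent $i$ observes $o_i(s)$, which takes at most $O$ values, and has $A\ge2$ actions. The full observation model of [1] is the case $o_i(s)=s$.

**Reward and objective.** Agent $i$ privately receives $r_i(s,a)\in[0,1]$. Let $\bar r=N^{-1}\sum_i r_i$. Given a transition kernel, an initial distribution and a discount factor $\gamma\in(0,1)$, the objective is
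$$J=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\bar r(s_t,a_t).$$
Let $J^*$ be its maximum over all joint policies with access to the global state.

**Policies.** A *decision rule* is a product $\pi(a|s)=\prod_i\pi_i(a_i|o_i(s))$. A *decentralized policy* $\mu$ is a sequence of decision rules. Its normalized value is $V^\mu(s)$. The value of playing $a$ at $s$ and then following $\mu$ is $Q^\mu(s,a)\in[0,1]$.

**Sampling.** Training trajectories start from a distribution $\nu$. Each observation $o$ of agent $i$ has probability $\nu_i(o)>0$ under $\nu$.

### B. Monotone $Q$-functions

**Definition 1.** A function $f(s,a)$ is *monotone* if each pair $(i,o)$ has a total order on the actions of agent $i$ such that $f(s,a)$ is nondecreasing in $a_i$ for the order of $(i,o_i(s))$. It is *complementary* if, in addition, the gain from raising one agent's action is nondecreasing in the other agents' actions.

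The orders are unknown to the agents. For each monotone function we fix one valid choice.

A *mixing network* with nondecreasing activation $\phi$ builds $f(s,\cdot)$ from constants and utilities $u_i(o_i(s),a_i)$, using nonnegative linear combinations and applications of $\phi$. Its architecture and weights may depend arbitrarily on $s$. QMIX uses one hidden ELU layer.

**Lemma 1.** Every mixing network is monotone. If $\phi$ is convex, the network is complementary. If $\phi$ is concave, each agent's gains are nonincreasing in the other agents' actions.

This is a standard closure property [21], proved in Appendix A.

**Assumption 2.** For every decentralized policy $\mu$, the function $Q^\mu$ is monotone. The orders may depend on $\mu$.

Additive $Q$-functions satisfy this assumption. For a nonadditive example, let each agent observe and steer its own independent chain for a fixed number of steps, and then succeed with a probability determined by its final state. Let the team reward be any nondecreasing function of the success indicators. Up to discounting, $Q^\mu$ is the multilinear extension of that function, evaluated at the agents' success probabilities.

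### C. Policy gradient and gradient domination

A policy improvement step maximizes $\mathbb E_{s\sim\nu}f(s,\pi)$ for $f=Q^\mu$. For a monotone $f$ with values in $[0,1]$, define
$$q_i^\pi(o,a_i)=\mathbb E_{s\sim\nu}\big[f(s,a_i,\pi_{-i})\,\big|\,o_i(s)=o\big].$$
The derivative of this objective with respect to $\pi_i(a_i|o)$ is $\nu_i(o)q_i^\pi(o,a_i)$. An *additive critic* estimates these $N$ functions and nothing else. Under full observation, $\sum_iq_i^\pi$ is the least-squares additive fit of $f$ under $\pi$, up to a function of $s$.

Let $a_i^\star$ be the top action for $(i,o_i(s))$, and put
$$D_i(s,a)=f(s,a_i^\star,a_{-i})-f(s,a)\in[0,1].$$
The optimality gap and the first-order gap are
$$\operatorname{Gap}(\pi)=\mathbb E_\nu\big[f(s,a^\star)-f(s,\pi)\big],\qquad \Gamma(\pi)=\sum_i\mathbb E_\nu D_i(s,\pi).$$
Thus $\Gamma(\pi)=0$ exactly when no single agent can improve $\pi$.

**Definition 2.** A decision rule $p$ is *ranked* if every $p_i(\cdot|o)$ is nondecreasing in the order of $(i,o)$. For $g\ge0$, let $C_f(g)$ be the least $C\ge0$ such that
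$$\operatorname{Gap}(p)\le g+C\,\Gamma(p)\qquad\text{for all ranked }p.\tag{1}$$

The uniform rule is ranked. The constant $C_f(g)$ is always finite (Proposition 1), whereas (1) can fail for every $C$ if unranked rules are allowed.

### D. Centralized benchmark

A *relabeling* $\sigma$ consists of one permutation of the actions for each pair $(i,o)$. Write $f^\sigma(s,a)=f(s,\sigma_sa)$, where $(\sigma_sa)_i=\sigma_{i,o_i(s)}(a_i)$.

A *centralized learner* knows $f$ and $\nu$, but not $\sigma$, and has unlimited computation. In each round it sees a fresh state $s\sim\nu$, chooses any joint action $a$, and receives a Bernoulli return with mean $f^\sigma(s,a)$. It finally outputs any joint policy of the global state.

Let $T_f^{\rm cen}(g)$ be the least number of rounds with which some centralized learner attains expected gap at most $g$ for every $\sigma$. Relabeling prevents the learner from simply memorizing the optimal action.

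## IV. Distributed Policy Gradient Algorithm

### A. Expressions for the critic and policy functions

Agent $i$ uses $\pi_i(a|o)\propto\exp z_i(o,a)$. Its critic $\hat h_i$ estimates $w_i(o)q_i^\pi(o,a)$, up to a function of $o$, for a weight $w_i(o)\in(0,1]$. We treat two representations.

**Tabular.** The functions $z_i$ and $\hat h_i$ are tables, and $w_i=\nu_i$.

**Neural.** Here $w_i=1$. Given unit feature vectors $x=x_i(o,a)$ and independent standard Gaussian vectors $\omega_1,\dots,\omega_m$, let
$$\psi_i(o,a)=m^{-1/2}\big(\mathbf 1\{\omega_r^\top x>0\}\,x\big)_{r\le m}.$$
The actor and critic are $z_i=\theta_i^\top\psi_i$ and $\hat h_i=W_i^\top\psi_i$, with $\|W_i\|\le B$ and $B\ge1$. This is the linearized two-layer class of [1], with output scale $m^{-1/2}$. Let $\mathcal H_i$ be the reproducing kernel Hilbert space of the infinite-width kernel.

**Assumption 3 (neural representation only).** For every $f=Q^\mu$ and every decision rule $\pi$, the function $q_i^\pi$ equals an element of $\mathcal H_i$ of norm at most $B$, up to a function of $o$.

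This holds if $Q^\mu$ is a sum of such elements. In general it constrains only the marginals of $Q^\mu$.

### B. Distributed policy gradient algorithm

Fix a continuation policy $\mu$ and the current rule $\pi^t$.

**Distributed critic step.** A *rollout for agent $i$* starts at $s\sim\nu$. Agent $i$ plays a uniform action, the others play $\pi^t$, and afterwards all follow $\mu$. The rollout stops at time $\tau\ge0$ with probability $(1-\gamma)\gamma^\tau$. The agents average their last rewards over the network to accuracy $\varrho$. Agent $i$ thus obtains a sample $(o_i,a_i,\hat G)$ with $\hat G\in[0,1]$ and, for $f=Q^\mu$,
$$\big|\mathbb E[\hat G\mid\text{past},o_i,a_i]-q_i^{\pi^t}(o_i,a_i)\big|\le\varrho.\tag{2}$$

The tabular critic uses one rollout per agent:
$$\hat h_i^t(o,a)=A\,\hat G\,\mathbf 1\{o=o_i,\ a=a_i\}.$$

The neural critic uses $n$ rollouts per agent. Let $\bar\psi_i$ be $\psi_i$ minus its mean over actions. Starting from zero, agent $i$ runs projected stochastic gradient descent on $(W^\top\bar\psi_i-\hat G)^2$ with step $1/(12\sqrt n)$, and averages the iterates.

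**Decentralized actor step.** Each agent takes the natural gradient step
$$z_i^{t+1}=z_i^t+\beta\,\hat h_i^t.\tag{3}$$
In the neural case this is $\theta_i\leftarrow\theta_i+\beta W_i$.

> **Algorithm 1.** Let $\mu_0$ play uniformly at all times. For $k=1,\dots,K$:
>
> 1. Set $z_i^0=0$ for all $i$. In the neural case, draw fresh vectors $\omega_r$.
> 2. For $t=0,\dots,T-1$, run the critic step with continuation $\mu_{k-1}$, and then the actor step (3).
> 3. Let $\mu_k$ play $\pi^T$ once and then follow $\mu_{k-1}$.
>
> Output $\mu_K$.

The agents exchange only scalar returns. For a tolerance $\eta\in(0,1/2]$ and $L=\sqrt{\log(2N^2AT)}$, the parameters are
$$
\begin{aligned}
&\text{tabular:}&&\beta=\frac{\eta}{3NAL\sqrt T},\quad \varrho=T^{-1/2};\\
&\text{neural:}&&\beta=1,\quad m=n=\big\lceil(8N^2T^2B\sqrt A/\eta)^4\big\rceil,\quad\varrho=n^{-1/2}.
\end{aligned}\tag{4}
$$

## V. Convergence of the Distributed Critic Step

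Fix an outer iteration, condition on its continuation $\mu$, and let $f=Q^\mu$. Write $q_i^t=q_i^{\pi^t}$ and $h_i^t=w_iq_i^t$. The actor depends on the critic's *accumulated* error, measured by
$$X(s)=\beta\sum_i\max_{t\le T}\ \operatorname{osc}\sum_{j<t}\big(\hat h_i^j-h_i^j\big)(o_i(s),\cdot).$$

**Theorem 1.** Suppose Assumption 1 holds, and Assumption 3 in the neural case. With the parameters (4) and an independent $s\sim\nu$,
$$\mathbb P\big(X(s)>\eta\big)\le\frac1{NT}.$$

*Proof.* *Tabular case.* Fix $s$. Each $\hat h_i^t(o,a)$ lies in $[0,A]$, and by (2) its conditional mean is within $\varrho$ of $h_i^t(o,a)$. Apply the maximal Azuma–Hoeffding inequality to the $NA$ entries associated with $s$. Except with probability $2NAe^{-2L^2}\le1/(NT)$, all their partial error sums have absolute value at most $(AL+1)\sqrt T$. Since $AL\ge2$, this gives $X(s)\le3\beta NAL\sqrt T=\eta$.

*Neural case.* Work in $L^2(\nu_i\times\text{uniform})$. Let $\bar q$ be $q_i^t$ centered over actions, and let $R(W)=\|W^\top\bar\psi_i-\bar q\|^2$.

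The stochastic gradients have norm at most $4(2B+1)\le12B$. Functions of $o$ are orthogonal to $\bar\psi_i$, so by (2) the conditional mean of each gradient is within $4\varrho$ of $\nabla R$. The regret of projected gradient descent with the chosen step is at most $12B^2\sqrt n$. By convexity, the averaged iterate satisfies, conditionally on the past,
$$\mathbb ER(W_i)\le\min_{\|W\|\le B}R(W)+\frac{12B^2}{\sqrt n}+8B\varrho\le\min_{\|W\|\le B}R(W)+\frac{20B^2}{\sqrt n}.$$

Let $\mathcal K$ and $\mathcal K_m$ be the infinite-width and finite-width kernel operators. The radius-$B$ ball of $\mathcal H_i$ and the critic class are the images of the radius-$B$ ball of $L^2$ under $\mathcal K^{1/2}$ and $\mathcal K_m^{1/2}$, respectively. Positive semidefinite operators satisfy $\|\mathcal K^{1/2}-\mathcal K_m^{1/2}\|\le\|\mathcal K-\mathcal K_m\|^{1/2}$ [22, Thm. X.1.1]. Centering is a contraction, so Assumption 3 gives
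$$\sqrt{\min R}\le B\|\mathcal K-\mathcal K_m\|^{1/2}.$$
The finite-width kernel averages $m$ independent terms bounded by one, so $\mathbb E\|\mathcal K-\mathcal K_m\|_{\rm HS}^2\le1/m$. Hence $\mathbb E\sqrt{R(W_i)}\le(1+\sqrt{20})Bn^{-1/4}$.

The oscillation of a function of $A$ actions is at most $\sqrt{2A}$ times its root mean square. Therefore $\mathbb EX\le8NTB\sqrt A\,n^{-1/4}\le\eta/(NT)$. Markov's inequality completes the proof. ∎

## VI. Global Convergence of the Distributed Policy Gradient Algorithm

### A. Stationarity on ranked decision rules

Let $\Omega=\sum_i\mathbb E_{o\sim\nu_i}[1/w_i(o)]$ and $\varepsilon_T=6\Omega\log A/(\beta T)$. Then
$$\varepsilon_T\le\frac{18N^2OAL\log A}{\eta\sqrt T}\quad\text{(tabular)},\qquad \varepsilon_T=\frac{6N\log A}{T}\quad\text{(neural)}.\tag{5}$$

**Theorem 2.** Suppose the conditions of Theorem 1 hold and $f$ is monotone. Then, for every $g\ge0$,
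$$\mathbb E\operatorname{Gap}(\pi^T)\le g+\eta+\big(1+C_f(g)\big)\varepsilon_T.$$

*Proof.* Define auxiliary rules by
$$p_i^t(a|o)\propto\exp\Big(\beta\sum_{j<t}h_i^j(o,a)\Big).$$
Whatever the other agents play, $h_i^j(o,\cdot)$ is nondecreasing in the order of $(i,o)$. Thus each $p^t$ is ranked. Moreover, $p_i^{t+1}$ stochastically dominates $p_i^t$, so $\operatorname{Gap}(p^t)$ is nonincreasing in $t$.

Put $\Delta_i^t(o,a)=q_i^t(o,a_i^\star)-q_i^t(o,a)\in[0,1]$. Since $\beta w_i\le1$ and $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\log\frac{p_i^{t+1}(a_i^\star|o)}{p_i^t(a_i^\star|o)}=-\log\mathbb E_{a\sim p_i^t}\,e^{-\beta w_i(o)\Delta_i^t(o,a)}\ge\frac{\beta w_i(o)}2\,\Delta_i^t(o,p_i^t).$$
The left side sums over $t$ to at most $\log A$. Divide by $\beta w_i(o)/2$, average over $o$, and sum over $i$ to get
$$\sum_{t<T}\sum_i\mathbb E_\nu D_i(s,p_i^t\otimes\pi_{-i}^t)\le\frac{2\Omega\log A}\beta.\tag{6}$$

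The log-ratio of two softmax distributions is at most the oscillation of the difference of their logits. At a state with $X(s)\le\eta$, we therefore have $p_{-i}^t\le e^\eta\pi_{-i}^t\le2\pi_{-i}^t$. Since $0\le D_i\le1$, inequality (6) and Theorem 1 yield
$$\frac1T\sum_{t<T}\mathbb E\,\Gamma(p^t)\le\frac{4\Omega\log A}{\beta T}+\frac1T\le\varepsilon_T.$$
Applying (1) to each $p^t$ gives $\mathbb E\operatorname{Gap}(p^T)\le g+C_f(g)\varepsilon_T$.

Finally, $\pi^T(\cdot|s)$ and $p^T(\cdot|s)$ are within total variation distance $\eta$ whenever $X(s)\le\eta$. Replacing $p^T$ by $\pi^T$ thus costs at most $\eta+1/T\le\eta+\varepsilon_T$. ∎

**Remark 1.** In the tabular case, the samples enter only through (2). It is therefore enough that $Q^\mu$ be uniformly within $\varrho/2$ of a monotone $[0,1]$-valued function $f$, provided the averaging has accuracy $\varrho/2$. The bound then increases by $\varrho$.

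### B. Learnability implies gradient domination

It remains to control $C_f$. We use the following inequality, proved in Appendix B.

**Lemma 2.** Let $f$ be monotone and fix $s$. Let $a,a'$ be independent draws from a product distribution $\lambda$ whose coordinates outside a set $I$ are deterministic. Then
$$\mathbb E|f(s,a)-f(s,a')|\le2\sum_{i\in I}D_i(s,\lambda).$$

**Theorem 3.** For every complementary $f$ with values in $[0,1]$ and every $g\ge0$,
$$C_f(g)\le2\,T_f^{\rm cen}(g).$$

*Proof.* Take a centralized learner that uses $T_0$ rounds and has expected gap at most $g$ for every relabeling.

*Step 1: a random relabeling.* For each $(i,o)$, fix a nonempty set $U_{i,o}$ consisting of the highest actions in its order. Let $p$ be the rule that is uniform on these sets. Draw $\sigma$ by permuting each $U_{i,o}$ uniformly and independently, leaving all other actions fixed. Put $\bar f(s,a)=\mathbb E_\sigma f^\sigma(s,a)$.

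Fix $(s,a)$, and let $I=\{i:a_i\in U_{i,o_i(s)}\}$. The law $\lambda$ of $\sigma_sa$ is a product. For $i\in I$, its $i$th marginal equals that of $p(\cdot|s)$. For $i\notin I$, it is a point mass below all of $U_{i,o_i(s)}$. Monotonicity gives
$$\bar f(s,a)\le f(s,p).\tag{7}$$
By complementarity, $D_i$ is nondecreasing in $a_{-i}$. Hence $D_i(s,\lambda)\le D_i(s,p)$ for $i\in I$. Jensen's inequality and Lemma 2 now give
$$\mathbb E_\sigma\big|f^\sigma(s,a)-\bar f(s,a)\big|\le2\sum_iD_i(s,p).\tag{8}$$
The right side does not depend on the queried action $a$.

*Step 2: a coupling.* Run the learner twice, with the same states, internal randomness and independent uniform variables $\xi_t\in[0,1]$. The true run receives returns $\mathbf 1\{\xi_t\le f^\sigma\}$. The reference run receives $\mathbf 1\{\xi_t\le\bar f\}$ and is therefore independent of $\sigma$.

The runs can differ only if, for some query $(s_t,a_t)$ of the reference run, $\xi_t$ lies between $\bar f(s_t,a_t)$ and $f^\sigma(s_t,a_t)$. This query is independent of $(\sigma,\xi_t)$, and $s_t\sim\nu$. By (8), the runs differ with probability at most $2T_0\Gamma(p)$.

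By (7), the reference output has expected gap at least $\operatorname{Gap}(p)$ for $f^\sigma$. Gaps lie in $[0,1]$, so
$$\operatorname{Gap}(p)\le g+2T_0\,\Gamma(p).\tag{9}$$

*Step 3: general ranked rules.* A nondecreasing distribution on an ordered set is a mixture of uniform distributions on its top segments. Draw these segments independently for all $(i,o)$. Both $\operatorname{Gap}$ and $\Gamma$ are affine in each $p_i(\cdot|o)$ separately. Averaging (9) therefore proves it for every ranked rule. ∎

The mechanism is that, under complementarity, lowering one agent's action only weakens the signal about the others. If the gradient is small at a ranked rule, no choice of joint action reveals much.

**Corollary 1.** Suppose Assumption 1 holds and $f$ is complementary. For every $g\ge0$, the tabular inner loop attains expected gap at most $g+2\eta$ with
$$\tilde{\mathcal O}\Big(N^5O^2A^2\,\eta^{-4}\big(1+T_f^{\rm cen}(g)\big)^2\Big)$$
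rollouts.

*Proof.* Combine Theorems 2 and 3, and use (5) to choose $T$ with $(1+2T_f^{\rm cen}(g))\varepsilon_T\le\eta$. The loop uses $NT$ rollouts. ∎

For a given budget, the algorithm needs no knowledge of $f$, $g$ or $T_f^{\rm cen}$.

### C. Global convergence of Algorithm 1

Let $d_j^*$ be the state distribution at time $j$ under a fixed optimal stationary joint policy $\pi^*$.

**Assumption 4.** There is $\kappa\ge1$ such that $\mathbb E_{d_j^*}\ell\le\kappa\,\mathbb E_\nu\ell$ for all $j$ and all functions $\ell(s)=\max_aQ^\mu(s,a)-Q^\mu(s,\pi)$, where $\mu$ is a decentralized policy and $\pi$ is a decision rule.

This holds, for instance, if $d_j^*\le\kappa\nu$ for all $j$. Only the optimal policy has to be covered.

**Theorem 4.** Suppose Assumptions 1, 2 and 4 hold, and Assumption 3 in the neural case. Let $C(g)=\sup_\mu C_{Q^\mu}(g)$. With the parameters (4), for every $g\ge0$,
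$$\mathbb E\big[J^*-J(\mu_K)\big]\le\gamma^K+\frac{\kappa}{1-\gamma}\Big(g+\eta+\big(1+C(g)\big)\varepsilon_T\Big).$$
If every $Q^\mu$ is complementary, then $C(g)\le2\sup_\mu T^{\rm cen}_{Q^\mu}(g)$.

*Proof.* Let $\pi_k$ be the rule produced in outer iteration $k$, and put
$$\ell_k(s)=\max_aQ^{\mu_{k-1}}(s,a)-Q^{\mu_{k-1}}(s,\pi_k).$$
Then $V^{\mu_k}(s)\ge Q^{\mu_{k-1}}(s,\pi^*)-\ell_k(s)$. With $V^*$ and $P_*$ the value and transition operator of $\pi^*$, it follows that
$$V^*-V^{\mu_k}\le\gamma P_*\big(V^*-V^{\mu_{k-1}}\big)+\ell_k.$$
Iterating gives
$$J^*-J(\mu_K)\le\gamma^K+\sum_{j<K}\gamma^j\,\mathbb E_{d_j^*}\ell_{K-j}.$$
Apply Assumption 4, and then Theorem 2 conditionally on each continuation. The last claim is Theorem 3. ∎

This yields a characterization of efficient learnability. Let $\mathcal F$ be any family of pairs $(\nu,f)$ that is closed under relabeling, with $f$ complementary and $[0,1]$-valued. Let $\mathcal M(\mathcal F)$ consist of the NMARL problems satisfying Assumptions 1, 2 and 4 in which every $Q^\mu$ agrees, on the support of $\nu$, with $cf$ for some $(\nu,f)\in\mathcal F$ and $c\in(0,1]$. Call an algorithm *efficient* if it attains expected loss $\epsilon$ with a number of trajectories polynomial in $N,O,A,\kappa,1/(1-\gamma)$ and $1/\epsilon$.

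**Corollary 2.** The following are equivalent.

(i) Some algorithm, possibly centralized and observing entire trajectories, is efficient on $\mathcal M(\mathcal F)$.

(ii) On $\mathcal F$, the constant $C_f(\epsilon)$ is bounded by a polynomial in $N,O,A$ and $1/\epsilon$.

(iii) The tabular version of Algorithm 1 is efficient on $\mathcal M(\mathcal F)$.

*Proof.* Since $C_{cf}\le C_f$, Theorem 4 shows that (ii) implies (iii). Clearly (iii) implies (i).

Assume (i), and take $(\nu,f)\in\mathcal F$. Build a problem with $\gamma=1/2$, initial distribution $\nu$ and first reward zero. With probability $f^\sigma(s,a)$ it moves to an absorbing state of reward one, and otherwise to an absorbing state of reward zero. On the initial states, $Q^\mu=f^\sigma/2$ for every $\mu$. Actions have no effect elsewhere, so $\kappa=1$. A trajectory reveals exactly one round of the model in Section III-D. Hence $T_f^{\rm cen}(2\epsilon)$ is polynomially bounded, and Theorem 3 gives (ii). ∎

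## VII. Examples and Sharpness

### A. Explicit constants

**Proposition 1.** Let $f$ be monotone.

(i) Always $C_f(0)\le A^{N-1}$.

(ii) If $f$ is a mixing network with concave activation, in particular if it is additive, then $C_f(0)\le1$.

(iii) Suppose $f$ is a mixing network with one hidden ReLU or ELU layer. If, at every state, each hidden unit has nonnegative input with probability at least $\rho>0$ under uniform actions, then $C_f(0)\le3/\rho$.

The proof is in Appendix C. Part (iii) covers the architecture of QMIX, with no dependence on its width, its weights or the number of agents.

Units that are almost never active need not be an obstacle. Let $N$ be even and $A=2$, and let $x_i\in\{0,1\}$ indicate that agent $i$ plays its top action. Consider
$$f=\frac2N\sum_{k=1}^{N/2}\operatorname{ReLU}(x_1+\dots+x_{2k}-2k+1)=\frac2N\sum_{k=1}^{N/2}\prod_{i\le2k}x_i .$$
The worst joint action, $x=0$, is a Nash equilibrium. A ranked rule, however, has $p_i=\mathbb P(x_i=1)\ge1/2$. Put $b_k=\prod_{i\le2k}p_i$, with $b_0=1$. In the $k$th product, agents $2k-1$ and $2k$ have total gain at least
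$$\tfrac12b_{k-1}(2-p_{2k-1}-p_{2k})\ge\tfrac12(b_{k-1}-b_k).$$
Thus $\Gamma\ge(1-b_{N/2})/N\ge\operatorname{Gap}/N$, so $C_f(0)\le N$.

### B. The square is necessary

**Theorem 5.** For every $N\ge2$, there is a ReLU mixing network with two states, $A=2$ and $O=1$ such that
$$T_f^{\rm cen}(0.01)=\mathcal O\big(2^{N/2}N^2\log N\big).$$
Every learner that does not see the state and uses at most $2^N/22$ rounds has expected gap at least $1/8$ for some relabeling.

*Proof.* Write $\bar x$ for the mean of the $x_i$. In a state of probability $v=2^{-N/2}$, let $f=\frac14+\frac12\bar x$. In the other state, let $f=\frac14+\frac12\prod_ix_i$.

A centralized learner plays uniformly and keeps the rounds in the rare state. There each agent's two actions differ in mean return by $1/(2N)$. By Hoeffding's inequality, $\mathcal O(N^2\log N)$ such rounds identify all top actions with probability $0.999$. This proves the first claim.

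A learner that does not see the state receives Bernoulli returns with mean
$$F=\tfrac14+\tfrac v2\bar x+\tfrac{1-v}2\textstyle\prod_ix_i\in[\tfrac14,\tfrac34].$$
Draw $\sigma$ uniformly, and compare with a reference run whose returns have mean $1/4$. Along the reference run, each round contributes expected relative entropy at most
$$\tfrac{16}3\,\mathbb E(F-\tfrac14)^2\le\tfrac43(v^2+2^{-N})=\tfrac83\,2^{-N}.$$
By the chain rule and Pinsker's inequality, the two joint laws of $\sigma$ and the output are within total variation distance $1/4$. The reference output is independent of $\sigma$, so its expected gap is at least $1/4$. Gaps lie in $[0,1/2]$, so the true expected gap is at least $1/8$. ∎

The exponent $2$ in Corollary 1 therefore cannot be lowered for any method that uses only local observations, whatever its communication.

### C. Which activations allow the comparison

Call an activation *benign* if there are a single learner, not given $f$, and a polynomial $P$ with the following property. For every $[0,1]$-valued mixing network $f$ with that activation and all $g\ge0$, $\eta>0$, the learner attains expected gap $g+\eta$ whenever its budget is at least $P(N,O,A,1/\eta,T_f^{\rm cen}(g))$.

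**Theorem 6.** A continuous nondecreasing activation is benign if and only if it is convex or concave.

*Proof.* The convex case follows from Lemma 1 and Corollary 1. The concave case follows from Proposition 1(ii) and Theorem 2. Suppose $\phi$ is neither.

*Step 1: all monotone functions are limits of networks.* Let $\mathcal Z$ be the closure of the functions on $\{0,1\}^N$ computed by networks with utilities $x_i$. It is closed under nonnegative combinations, addition of constants and composition with $\phi$. It is therefore also closed under composition with any mollification of $\phi$.

A sufficiently narrow mollification is strictly convex on one interval and strictly concave on another. Affine rescaling gives two increasing bijections of $[0,1]$, one strictly convex and one strictly concave. Their iterates converge pointwise to $\mathbf 1\{u=1\}$ and $\mathbf 1\{u>0\}$. Applied to averages of Boolean members of $\mathcal Z$, these limits give AND and OR. Hence $\mathcal Z$ contains all monotone Boolean functions. Summing over level sets, it contains all monotone functions.

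*Step 2: a hard family.* Let $N=4l$, and split the indicators into $x,y\in\{0,1\}^{2l}$. For $z\in\{0,1\}^{2l}$ with $l$ ones, define the monotone function
$$f_z=\frac14+\frac16\Big(\bar x+\mathbf 1\{\bar x>\tfrac12\}+\bar y\,\mathbf 1\{x=z\}+\prod_iy_i\Big).$$
A learner that knows $z$ finds the labels of $x$ by uniform play. It then sets $x=z$ and finds the labels of $y$. All relevant mean differences are at least $1/(12l)$, so $\mathcal O(N^2\log N)$ rounds give expected gap $0.005$.

Now draw $z$ and the labels of $y$ uniformly, and hide both. Couple the learner with a reference run in which the last two terms of $f_z$ are removed. Each reference query detects a difference with probability at most $\binom{2l}{l}^{-1}+2^{-2l}$. After polynomially many rounds, the output misses the optimal $y$ with probability $1-o(1)$. Its expected gap is then at least $1/6-o(1)$.

By Step 1, each $f_z$ can be replaced by a network within $4^{-N}$ of it. By coupling, this changes both expected gaps by $o(1)$. Taking $g=0.01$ and $\eta=0.09$ shows that $\phi$ is not benign. ∎

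## VIII. Conclusions

An additive critic need not represent the team's $Q$-function to find the global optimum. For the mixing networks of QMIX, its marginals suffice whenever the improvement step can be learned at all. Centralized training can reduce the sample cost of that step at most to its square root, up to polynomial factors, and sometimes does.

The comparison holds for each individual improvement step with Bernoulli returns. For entire dynamic problems it holds family by family, since the transitions of a particular problem may reveal more than its values. Algorithm 1 uses restarts and Monte Carlo returns, and it outputs a time-dependent policy. Its neural version has fixed gates and a polynomial cost that we have not optimized. Whether a single-trajectory temporal-difference method has the same guarantee remains open.

## Appendix

### A. Proof of Lemma 1

Order the actions by their utilities. Constants and utilities have all the stated properties, and nonnegative combinations preserve them. Composition with $\phi$ preserves monotonicity.

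Suppose raising one action changes a unit's input from $y$ to $y+d$, where $d\ge0$. The output gain $\phi(y+d)-\phi(y)$ is nondecreasing in $d$. It is nondecreasing in $y$ for convex $\phi$, and nonincreasing in $y$ for concave $\phi$. Raising the other actions does not decrease $y$. By induction, it does not decrease $d$ in the convex case and does not increase $d$ in the concave case. Both claims follow. ∎

### B. Proof of Lemma 2

Transform $a$ into $a'$ one coordinate of $I$ at a time. The step for coordinate $i$ compares two points $b,b'$ that each have law $\lambda$ and agree outside $i$. Hence
$$|f(s,b)-f(s,b')|=|D_i(s,b)-D_i(s,b')|\le D_i(s,b)+D_i(s,b').$$
Take expectations and sum over $i\in I$. ∎

### C. Proof of Proposition 1

Fix a state and a ranked rule. For (i) and (ii), raise the agents to their top actions one at a time.

(i) Each top action has probability at least $1/A$, and $D_i\ge0$. The expected gain of the $i$th step is therefore at most $A^{i-1}\mathbb ED_i$.

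(ii) By Lemma 1, the gain of the $i$th step is at most $D_i(s,a)$.

(iii) For fixed orders, $\operatorname{Gap}$ and $\Gamma$ are linear in $f$. Also,
$$\operatorname{ELU}(y)=-1+\int_{-\infty}^0e^t\operatorname{ReLU}(y-t)\,dt,$$
and each unit in this integral has nonnegative input whenever $y\ge0$. It thus suffices to treat one ReLU unit. Write it as $F=(M-S)_+$, where $S=\sum_id_i(a_i)$, $d_i\ge0$ and $d_i(a_i^\star)=0$. A ranked rule stochastically dominates the uniform rule, so $\mathbb P(S\le M)\ge\rho$.

On $\{S\le M\}$ the unilateral gains sum to $S$. Hence $\mathbb E[S;S\le M]\le\Gamma$, and
$$\rho M\le\mathbb E[F+S;S\le M]\le\mathbb EF+\Gamma.$$
Since $F=0$ on $\{S>M\}$, Lemma 2 gives $\mathbb P(S>M)\,\mathbb EF\le\Gamma$. Combining these inequalities gives $M\,\mathbb P(S>M)\le2\Gamma/\rho$. Therefore
$$\operatorname{Gap}=\mathbb E[S;S\le M]+M\,\mathbb P(S>M)\le3\Gamma/\rho.\qquad∎$$

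## References

[1] P. Dai, Y. Mo, W. Yu, and W. Ren, "Distributed neural policy gradient algorithm for global convergence of networked multi-agent reinforcement learning," arXiv:2505.24113, 2025.

[2] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Fully decentralized multi-agent reinforcement learning with networked agents," in *Proc. ICML*, 2018.

[3] R. Zhang, J. Mei, B. Dai, D. Schuurmans, and N. Li, "On the global convergence rates of decentralized softmax gradient play in Markov potential games," in *Proc. NeurIPS*, 2022.

[4] Y. Zhang, Y. Murthy, L. Shi, and A. Wierman, "Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies," arXiv:2611.04072, 2026.

[5] P. Sunehag et al., "Value-decomposition networks for cooperative multi-agent learning," arXiv:1706.05296, 2017.

[6] T. Rashid et al., "QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning," in *Proc. ICML*, 2018.

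[7] J. Wang, Z. Ren, B. Han, J. Ye, and C. Zhang, "Towards understanding cooperative multi-agent Q-learning with value factorization," in *Proc. NeurIPS*, 2021.

[8] Z. Dou, J. G. Kuba, and Y. Yang, "Understanding value decomposition algorithms in deep cooperative multi-agent reinforcement learning," arXiv:2202.04868, 2022.

[9] V. Tkachuk et al., "Efficient planning in combinatorial action spaces with applications to cooperative multi-agent reinforcement learning," in *Proc. AISTATS*, 2023.

[10] L. Tao et al., "Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning," arXiv:2604.05297, 2026.

[11] Y. Wang, B. Han, T. Wang, H. Dong, and C. Zhang, "Off-policy multi-agent decomposed policy gradients," arXiv:2007.12322, 2020.

[12] C. Schroeder de Witt et al., "Is independent learning all you need in the StarCraft multi-agent challenge?" arXiv:2011.09533, 2020.

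[13] Z. Zhang, M. S. Oh, F. Hairi, Z. Luo, A. Velasquez, and J. Liu, "Finite-time global optimality convergence in deep neural actor-critic methods for decentralized multi-agent reinforcement learning," in *Proc. ICML*, 2025.

[14] J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider, "Policy search by dynamic programming," in *Proc. NIPS*, 2003.

[15] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[16] M. Kearns, M. Li, and L. Valiant, "Learning Boolean formulas," *J. ACM*, vol. 41, 1994.

[17] J. K. Goeree, C. A. Holt, P. Louis, T. R. Palfrey, and B. Rogers, "Rank-dependent choice equilibrium: A non-parametric generalization of QRE," in *Handbook of Research Methods and Applications in Experimental Economics*, 2019.

[18] B. Doerr and W. Zheng, "Sharp bounds for genetic drift in estimation of distribution algorithms," *IEEE Trans. Evol. Comput.*, vol. 24, 2020.

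[19] E. Abbe, E. Boix-Adserà, and T. Misiakiewicz, "The merged-staircase property: A necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks," in *Proc. COLT*, 2022.

[20] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[21] D. M. Topkis, *Supermodularity and Complementarity*. Princeton Univ. Press, 1998.

[22] R. Bhatia, *Matrix Analysis*. Springer, 1997.
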